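# Generic Semidefinite Programs: Basic Pivots and a Finite Simplex-type Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pataki's simplex-type method for semidefinite programming moves along extreme rays of a lifted cone of feasible directions, with a linesearch in the current face. He left open whether its iterates are basic and whether it converges. We show that for generic data the rays can be chosen to achieve both. For almost all constraints, every objective with a finite optimal value, and almost every basic starting point of each rank, there is a sequence of improving pivots whose iterates are all basic and whose values tend to the optimum. For almost every objective the sequence can be taken *finite*, ending at the exact optimal solution. We do not bound the number of pivots or the cost of finding them. Without genericity, we show that every nonoptimal basic solution with a bounded level set has an improving pivot to a basic solution. An arbitrary pivot need not lead to one, which disproves a conjecture of Pataki.

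## 1 Introduction

We study the problem

$$\min\ C\bullet X\quad\text{s.t.}\quad X\in K,\quad AX=b. \tag{P}$$

Here $K$ is the cone of positive semidefinite block diagonal matrices with given block sizes, $A$ is a linear map into $\mathbb R^m$, $m\ge1$, and $\bullet$ is the trace inner product. Blocks of size one give a linear program (LP), and a single block gives the usual semidefinite program (SDP).

Pataki [10] extended the simplex method to such problems. A *basic feasible solution* (bfs) is an extreme point of the feasible set. If $F$ is the smallest face of $K$ containing a bfs $X$, put

$$D_F=\{(f,g): f\in\operatorname{lin}F,\ g\in K,\ A(f+g)=0\}.$$

A *pivot* selects an extreme ray $(f,g)$ of $D_F$ with $C\bullet(f+g)<0$ and moves to

$$Y=X+\alpha^*(f+g),\qquad \alpha^*=\max\{\alpha: X+\alpha f\in F\}.$$

The main structural result of [10], Theorem 3.10, says that $D_F$ has extreme rays, and that this linesearch inside $F$ gives the longest feasible step. We call the pivot *basic* if $Y$ is a bfs. In LP a pivot traverses an edge, so it is basic, and finitely many pivots solve the problem. For SDP three questions arise.

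1. Is every pivot basic, as conjectured in [10]? If not, is some pivot basic?
2. Can basic pivots approach the optimal value from a distant starting point?
3. Can they reach an optimal solution in finitely many steps?

Not every pivot is basic (Remark 3.3), but some pivot is, provided $X$ is nonoptimal and its level set is bounded (Theorem 3.2). Our main result, Theorem 4.1, answers the other two questions affirmatively for almost all $(A,b)$ and almost all starting points. Convergence holds for every $C$ with a finite optimal value, and finite termination for almost every such $C$. The pivots are exactly those defined above, with no shortened steps and no purification between them.

The closest earlier work is Zhadan's. He describes a primal method passing between extreme points and proves its local convergence [13]. He also gives a dual variant with a convergence theorem [12]. A related active set approach is surveyed in [7]. One can instead treat (P) as an LP with infinitely many rank-one columns, as in Lasserre [8]. Pivots in that model are different, since its basic solutions need not be extreme points of (P). We know of no earlier proof of generic global convergence or finite termination for the pivots of [10].

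The main difficulty is to control the rank. A pivot replaces it by $\operatorname{rank}(X+\alpha^*f)+\operatorname{rank}g$. If $g$ has rank $s$, keeping the rank fixed requires $s$ eigenvalues to vanish simultaneously in the linesearch, and lowering it requires $s+1$. We produce these ties by a fixed point argument. We then use them to follow the optimal solutions of a parametric objective, in the spirit of Gass and Saaty [5].

Section 2 fixes notation. Section 3 treats basic solutions, complementarity and feasible directions. Section 4 constructs the sequence of pivots.

## 2 Preliminaries

Let $n=(n_1,\dots,n_k)$ list the block sizes, let $\mathcal S=\operatorname{lin}K$, and let $N=\dim\mathcal S$. All matrices are block diagonal, possibly with rectangular or empty blocks. Ranges and null spaces are thus direct sums of subspaces of the $\mathbb R^{n_i}$, and $L,J,W$ always denote subspaces of this kind. The *rank* of a matrix or of such a subspace is the vector of its blockwise ranks or dimensions. Put

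$$t(r)=\sum_i r_i(r_i+1)/2,$$

and write $t(X)$ and $t(L)$ for $t$ of the corresponding rank. Range and null space are denoted by $R(\cdot)$ and $N(\cdot)$.

The faces of $K$ are the sets $F(L)=\{X\in K:R(X)\subseteq L\}$. The space $S(L)=\operatorname{lin}F(L)$ has dimension $t(L)$. A feasible $X$ is basic if and only if $A$ is injective on $S(R(X))$ [10, Theorem 3.2]. This implies $t(X)\le m$, and it is an open condition among feasible points of a given rank.

The matrices of rank $r$ in $K$ form a manifold $M_r$ of dimension $d_r=N-t(n-r)$. Its tangent space at $X$ is $\{U:PUP=0\}$, where $P$ projects orthogonally onto $N(X)$. Let $\Sigma_r$ be the set of feasible points of rank $r$.

For a countable field $\mathbb F\subset\mathbb R$, let $\delta(x/\mathbb F)$ be the transcendence degree of $\mathbb F(x)$ over $\mathbb F$. It satisfies

$$\delta(x,y/\mathbb F)=\delta(x/\mathbb F)+\delta(y/\mathbb F(x)).$$

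It also equals the least dimension of an $\mathbb F$-semialgebraic set containing $x$. Hence almost every point of an $\mathbb F$-semialgebraic manifold of dimension $d$ has $\delta=d$. We call such points *generic over* $\mathbb F$.

We use the following facts from [3].

- Sets defined by first-order formulas over $\mathbb F$ are $\mathbb F$-semialgebraic.
- Semialgebraic sets and functions are $C^1$ outside subsets of smaller dimension.
- A nonempty semialgebraic $V$ satisfies $\dim(\operatorname{cl}V\setminus V)<\dim V$.
- The critical values of a $C^1$ semialgebraic map have smaller dimension than the target manifold (Sard's theorem).

**Assumption 2.1** *Problem (P) is feasible, and the $mN+m$ entries of $(A,b)$ are algebraically independent over $\mathbb Q$.*

Algebraic independence fails only on a null set. The assumption is in force everywhere except in statements 3.1–3.3. We put $\mathbb F_0=\mathbb Q(A,b)$, and $\mathbb F$ denotes a countable field containing $\mathbb F_0$.

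By Sard's theorem, $b$ is a regular value of $A$ on every $M_r$. So every feasible $X$ is *nondegenerate* (compare [1]):

$$(A^ty)X=0\ \Longrightarrow\ y=0. \tag{2.1}$$

In particular (P) has a positive definite feasible point. Otherwise separation would give $y\neq0$ with $A^ty\in K$ and $b^ty=0$, contradicting (2.1).

Also, each nonempty $\Sigma_r$ is a manifold of dimension $d_r-m$. We call $X\in\Sigma_r$ *$\mathbb F$-generic* if $\delta(X/\mathbb F)=d_r-m$. Almost every point of $\Sigma_r$ is $\mathbb F$-generic.

## 3 Geometry

### 3.1 Basic solutions

Let $X,Y$ be distinct bfs's. Neither range contains the other. Put $L=R(X)$ and $J=Y(L^\perp)$.

Write $Y=VV^t$ with $V$ of full column rank, and let $\Pi$ project orthogonally onto $\{u:Vu\in L\}$. Define

$$f=V\Pi V^t-X,\qquad g=V(I-\Pi)V^t.$$

Then $Y-X=f+g$, $f\in S(L)$, $R(g)=J$ and $R(X+Y)=L\oplus J$.

**Lemma 3.1** *Suppose that $C\bullet Y<C\bullet X$ and*

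$$N(A)\cap\big(S(L)\oplus S(J)\big)=\mathbb R(Y-X). \tag{3.1}$$

*Then a basic pivot leads from $X$ to $Y$.*

**Proof** Let $(f,g)=(f_1,g_1)+(f_2,g_2)$ in $D_F$, where $F=F(L)$. Then $g_i\in F(J)$, so $f_i+g_i$ is a multiple of $f+g$. The sum in (3.1) is direct, so $(f_i,g_i)$ is a multiple of $(f,g)$. Thus $(f,g)$ is extreme.

Since $L\cap J=\{0\}$, for $\alpha\ge0$ we have $X+\alpha f\in F$ exactly when $X+\alpha(f+g)\in K$. As $Y$ is an extreme point, $\alpha^*=1$. □

**Theorem 3.2** *Let $A,b,C$ be arbitrary. Let $X$ be a nonoptimal bfs, and suppose that the set of feasible points of value at most $C\bullet X$ is bounded. Then there is a basic pivot from $X$.*

**Proof** Choose a minimal $W\supseteq L$ such that $F(W)$ contains a feasible point better than $X$. Let $Y$ be an extreme minimizer of $C$ over the feasible part of $F(W)$. Then $Y$ is a bfs, and $W=L\oplus J$ by minimality.

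Suppose that $f'+g'$ violates (3.1). Since $X$ is basic, $g'$ is not a multiple of $g$. The span of $g$ and $g'$ meets $F(J)$ in a pointed two-dimensional cone with $g$ in its interior. Decomposing $g$ along the two boundary rays gives

$$(f,g)=(f_1,g_1)+(f_2,g_2),\qquad (f_i,g_i)\in D_F,\quad R(g_i)\subsetneq J.$$

One of the feasible directions $f_i+g_i$ is improving. A short step along it stays in $F(L+R(g_i))$, contradicting the choice of $W$. So Lemma 3.1 applies. □

**Remark 3.3** The choice of ray matters. Minimize $X_{11}$ over $4\times4$ positive semidefinite matrices satisfying

$$X_{12}=0,\quad X_{11}+2X_{33}=2,\quad X_{22}+X_{44}=2,$$
$$X_{33}-X_{44}+X_{13}=0,\quad X_{34}+X_{14}=0.$$

The point $X=\operatorname{diag}(2,2,0,0)$ is basic and satisfies (2.1). Take $f=\operatorname{diag}(-2,-1,0,0)$ and $g=\operatorname{diag}(0,0,1,1)$. The kernel of $A$ on $S(R(X))\oplus S(R(g))$ is spanned by $f+g$. As in Lemma 3.1, $(f,g)$ is therefore an extreme ray, and it is improving. The pivot ends at $\operatorname{diag}(0,1,1,1)$, which is not basic because $t(3)=6>5$. This disproves the conjecture in [10, Section 4.2].

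For generic data, (3.1) can be replaced by a count of dimensions.

**Definition 3.4** An ordered pair $(X,Y)$ of distinct bfs's, of ranks $r$ and $r'$, is a *link* if

$$t(r)+t\big(\operatorname{rank}(X+Y)-r\big)\le m+1.$$

It is *improving* if $C\bullet Y<C\bullet X$. Let $\mathcal O$ be the set of all $(X',Y')\in M_r\times M_{r'}$ with $\operatorname{rank}(X'+Y')=\operatorname{rank}(X+Y)$. The link is *ample* if $\dim\mathcal O\ge m+\max(d_r,d_{r'})$.

The set $\mathcal O$ is a manifold, because it is open in a vector bundle over an orbit of pairs of subspaces. Its projections to $M_r$ and $M_{r'}$ are submersions, because congruence acts transitively on these manifolds.

**Lemma 3.5** *Let $(X,Y)$ be a link.*

1. *If a member attaining $\max(d_r,d_{r'})$ is $\mathbb F$-generic, the link is ample.*
2. *If the link is ample and one member is $\mathbb F$-generic, the other can be replaced by an arbitrarily close $\mathbb F$-generic bfs of the same rank so that (3.1) holds.*

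**Proof** Suppose that $X$ is the generic member. The other case is the same with the two projections exchanged. The manifold

$$\mathcal I=\{(A',X',Y'):(X',Y')\in\mathcal O,\ A'X'=A'Y'\}$$

has dimension $mN+\dim\mathcal O-m$. Since $\delta(A,X/\mathbb Q)=mN+d_r$, the pair $(A,X)$ is a regular value of the projection that forgets $Y'$. Its fiber contains $Y$ and is a manifold of dimension $\dim\mathcal O-m-d_r$. This number is therefore nonnegative, which proves 1.

Choose $Y'$ near $Y$ in the fiber, generic over $\mathbb F(X)$. It is a bfs, and $\delta(A,X,Y'/\mathbb Q)=\dim\mathcal I$. Thus $A$ is generic over $\mathbb Q(X,Y')$ among the maps annihilating $Y'-X$. It consequently has maximal rank on every subspace of $\mathcal S/\mathbb R(Y'-X)$ defined over that field. The image of $S(L)\oplus S(J)$, formed for the pair $(X,Y')$, has dimension at most $m$. This gives (3.1).

It remains to show that $Y'$ is $\mathbb F$-generic. The manifold $\{X':(X',Y')\in\mathcal O\}$ has dimension $\dim\mathcal O-d_{r'}\ge m$. Its tangent space at $X$ does not contain $Y'-X$, since that matrix is not tangent to $M_r$. So $A$ maps this tangent space onto $\mathbb R^m$. Near $X$, the feasible part of the manifold therefore has codimension $m$, and

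$$\delta(X/\mathbb F(Y'))\le\dim\mathcal O-d_{r'}-m.$$

Since $\delta(X,Y'/\mathbb F)=\dim\mathcal O-2m$, we obtain $\delta(Y'/\mathbb F)\ge d_{r'}-m$. □

### 3.2 Complementarity and nondegeneracy

We now let the objective vary in $\Omega=\operatorname{int}K+R(A^t)$. These are exactly the objectives whose optimal set is nonempty and compact.

For $G\in\Omega$ there is an optimal dual slack $Z(G)=G-A^ty\in K$, and it is unique by (2.1). The optimal set is the feasible part of $F(W(G))$, where $W(G)=N(Z(G))$. Both problems are strictly feasible, so their optimal sets are locally bounded and have closed graphs. In particular $Z(G)$ is continuous.

**Definition 3.6** An objective $G\in\Omega$ is *regular* if every optimal solution has range $W(G)$. The remaining elements of $\Omega$ form the set $\mathcal H$.

If $G$ is regular, $A$ is injective on $S(W(G))$. Otherwise we could move in the compact optimal set until the rank dropped. The optimum $X(G)$ is thus unique and basic.

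Conversely, if $X$ is a bfs and $Z\in K$ has null space $R(X)$, then every $G=Z+A^ty$ is regular, with $X(G)=X$. Let $P$ project onto $N(X)$ and take $Z=PZ(\bar G)P+\varepsilon P$ with $\varepsilon>0$ small. This gives the following local version.

**(R)** *Let $\bar G\in\Omega$. If the ranges of bfs's $X_i$ tend to a subspace of $W(\bar G)$, then $X_i=X(G_i)$ for regular objectives $G_i\to\bar G$.*

The next lemma carries the dimension count of [1] to codimension one. For general classifications of singularities along parametric paths, see [6, 2].

**Lemma 3.7** *Let $G\in\Omega$ and $W=W(G)$.*

1. *If $\delta(G/\mathbb F)=N$, then $G$ is regular and $X(G)$ is $\mathbb F$-generic. Every $\mathbb F$-generic bfs arises in this way.*
2. *If $G\in\mathcal H$ and $\delta(G/\mathbb F_0)=N-1$, one of the following holds.*
   - *(i) $A$ is injective on $S(W)$, and the range of the unique optimum is a hyperplane of $W$.*
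   - *(ii) $t(W)=m+1$, $A$ maps $S(W)$ onto $\mathbb R^m$, and the optimal set is a segment. Its interior points have range $W$, and the ranges of its two ends are hyperplanes of $W$.*

**Proof** Let $X$ be optimal of rank $r$, put $j=\operatorname{rank}W-r$, and write $G=Z+A^ty$ with $Z=Z(G)$. Complementary pairs with the ranks of $(X,Z)$ form a set of dimension $d_r+t(n-r)-t(j)=N-t(j)$. Therefore

$$mN+m+\delta(G/\mathbb F_0)\le\delta(A,X,Z,y/\mathbb Q)\le mN+m+N-t(j). \tag{3.2}$$

In part 1 this forces $j=0$. Moreover $N\le\delta(X/\mathbb F)+t(n-r)+m$, so $X$ is $\mathbb F$-generic.

Conversely, given an $\mathbb F$-generic bfs $X$, choose $(Z,y)$ generic over $\mathbb F(X)$ subject to $Z\in K$ and $N(Z)=R(X)$. Then $\delta(X,Z,y/\mathbb F)=N$. The objective $G=Z+A^ty$ determines this triple, so $\delta(G/\mathbb F)=N$.

In part 2, every optimal $X$ with $j\ne0$ gives equality throughout (3.2). Hence $t(j)=1$, $A$ is generic over $\mathbb Q(X,Z)$, and $X$ is algebraic over $\mathbb F_0(G)$. These points $X$ form a countable semialgebraic set, so there are finitely many.

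If $t(W)\le m$, genericity of $A$ gives (i). Otherwise let $e$ span $W\cap N(X)$. Then $A$ has rank $m$ on the hyperplane $\{D\in S(W):e^tDe=0\}$. So its kernel in $S(W)$ contains a matrix $D$ with $e^tDe>0$. The optimal set thus contains a point of range $W$ and has dimension $t(W)-m$. It is compact and its relative boundary is finite, so it is a segment. □

Call $(\bar W,\bar X)$ a *frame* if $\bar X$ is feasible, $L=R(\bar X)$ is $\bar W$ or a hyperplane of $\bar W$, and $A$ is injective on $S(\bar W)$. In the hyperplane case, $e$ denotes a unit vector in $\bar W\cap L^\perp$. For a frame put

$$q=m-t(\bar W),\qquad \mathcal B=\{B:R(B)\subseteq\bar W^\perp,\ B(L^\perp)=0\}.$$

Let $T$ consist of those $B\in\mathcal B$ for which some $D\in S(\bar W)$, necessarily unique, satisfies

$$\Delta(B):=D+B\bar X+\bar XB^t\in N(A).$$

The linear map $\Delta$ is injective. By (2.1), $T$ has codimension $q$ in $\mathcal B$. If $L=\bar W$, then $\Delta(T)$ is the tangent space of $\Sigma_r$ at $\bar X$, where $r=\operatorname{rank}\bar X$.

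Our frames will always have $\bar X$ optimal for some $\bar G\in\Omega$, and $\bar W=W(\bar G)$. With $\bar Z=Z(\bar G)$, we give $\mathcal B$ the inner product

$$\langle B,B'\rangle=\operatorname{tr}(\bar ZB\bar XB'^t).$$

For $H\in\mathcal S$, define $B_H\in T$ by

$$H\bullet\Delta(B)=-2\langle B_H,B\rangle\qquad(B\in T). \tag{3.3}$$

The map $H\mapsto B_H$ is onto $T$.

**Lemma 3.8** *For such a frame there is a smooth map $G\mapsto(\hat W(G),\hat X(G))$, defined near $\bar G$ and equal to $(\bar W,\bar X)$ at $\bar G$, with $\hat X\in S(\hat W)$ and $A\hat X=b$. Whenever $\hat X(G)\in K$, it is the unique optimum for $G$, and $W(G)=\hat W(G)$. The derivative of $\hat X$ at $\bar G$ in direction $H$ is $\Delta(B_H)$.*

**Proof** Let $P$ project onto $\bar W$. The unknowns are $y$, $D\in S(\bar W)$, and $U$ with $U=(I-P)UP$. Put

$$\hat W=(I+U)\bar W,\qquad \hat X=(I+U)(\bar X+D)(I+U)^t,\qquad Z=G-A^ty.$$

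The conditions $A\hat X=b$ and $Z\hat W=0$ form the square system

$$A\hat X=b,\qquad P(I+U)^tZ(I+U)P=0,\qquad (I-P)Z(I+U)P=0.$$

With $\dot Z=H-A^t\dot y$, its linearization is

$$A(\dot D+\dot U\bar X+\bar X\dot U^t)=0,\qquad \dot ZP=-\bar Z\dot U.$$

The first equation says that the restriction of $\dot U$ to $L$ belongs to $T$. For $B\in T$ the second gives

$$H\bullet\Delta(B)=\dot Z\bullet\Delta(B)=-2\operatorname{tr}(\bar Z\dot U\bar XB^t).$$

So this restriction is $B_H$.

If $H=0$, we get $\dot U\bar X=0$, hence $\dot D=0$ and $\dot Z\bar X=0$. Then $\dot y=0$ by (2.1), and finally $\dot U=0$. The implicit function theorem therefore applies.

The resulting $Z$ is close to $\bar Z$ and annihilates $\hat W$. So it lies in $K$ and has null space $\hat W$. Since $A$ remains injective on $S(\hat W)$, the claims follow. □

In particular, the regular objectives form an open set. On this set the rank of $X(G)$ is locally constant, and $G\mapsto X(G)$ is a smooth submersion into the corresponding $\Sigma_r$.

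### 3.3 Feasible directions

Fix a frame as above, and a linear map $Q:\mathcal B\to\mathbb R^q$ with kernel $T$. To turn a tangent direction into a link, we must correct its higher order error while keeping its rank small.

**Definition 3.9** A matrix $E\in T$ is *stable* if for every $\varepsilon>0$ there is an $\eta>0$ with the following property. Let $\varphi$ be any continuous map from the closed $\varepsilon$-ball about $E$ in $\mathcal B$ to $\mathbb R^q$, with $\|\varphi\|\le\eta$. Then some $B$ in that ball satisfies

$$QB=\varphi(B),\qquad t(B)\le q+1.$$

The definition does not depend on $Q$ or on the norms. Stable matrices form a closed set, invariant under multiplication by nonzero scalars.

**Lemma 3.10** *Every $B\in T$ is a sum of at most $N$ nonzero stable matrices $E_j$ with $\langle E_i,E_j\rangle\ge0$ for all $i,j$.*

**Proof** The substitution $B\mapsto\bar Z^{1/2}B\bar X^{1/2}$ preserves ranks. We may thus assume that the inner product is the Frobenius one. Let $\|\cdot\|_*$ be the sum of the singular values, and let $\mathcal C$ be its unit ball in $T$.

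We first show that every exposed point $E$ of $\mathcal C$ is stable. There is a linear functional $\ell$ such that $E$ is the unique minimizer of $\|B\|_*$ subject to $QB=0$ and $\ell(B)=1$. The map $(Q,\ell)$ is onto $\mathbb R^{q+1}$. Regard $B$ as a map from $L$ to $\bar W^\perp$, and consider

$$\min\ \omega\bullet\Gamma\quad\text{s.t.}\quad
\Gamma=\begin{pmatrix}\Gamma_1&B^t\\B&\Gamma_2\end{pmatrix}\succeq0,\quad QB=\beta,\quad\ell(B)=1. \tag{3.4}$$

Here $\Gamma$ has one block for each block of $B$, and $\omega$ is positive definite. Both (3.4) and its dual are strictly feasible for every $\beta$. So the $B$-components of the optimal solutions form a nonempty compact convex set $\operatorname{Sol}(\omega,\beta)$, upper semicontinuous in $(\omega,\beta)$.

For fixed $B$, the minimum of $\frac12\operatorname{tr}\Gamma$ is $\|B\|_*$ [4]. Hence $\operatorname{Sol}(I/2,0)=\{E\}$. Given $\varepsilon$, there is thus an $\eta$ such that $\operatorname{Sol}(\omega,\beta)$ lies in the $\varepsilon$-ball about $E$ whenever $\|\omega-I/2\|\le\eta$ and $\|\beta\|\le\eta$.

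Symmetric matrices with blockwise nullities $s$ have codimension $t(s)$. The dual slacks of (3.4) lie in the translate by $\omega$ of a fixed $(q+1)$-dimensional space. For almost every $\omega$, this translate contains no matrix with $t(s)>q+1$. Fix such an $\omega$ within $\eta$ of $I/2$. By complementarity, every element of $\operatorname{Sol}(\omega,\beta)$ has $t(B)\le q+1$, *simultaneously for all* $\beta$.

Kakutani's theorem now gives a fixed point of $B\mapsto\operatorname{Sol}(\omega,\varphi(B))$ in the ball. So $E$ is stable.

Exposed points are dense among extreme points [11, Theorem 18.6]. Hence all extreme points of $\mathcal C$ are stable. Carathéodory's theorem gives $B=\sum_jE_j$, with at most $N$ nonzero stable terms and $\|B\|_*=\sum_j\|E_j\|_*$.

Choose $O$ of operator norm at most one with $\langle O,B\rangle=\|B\|_*$. Then $\langle O,E_j\rangle=\|E_j\|_*$ for each $j$. The singular value decomposition gives $E_j=O|E_j|$ and $O^tE_j=|E_j|$, where $|E_j|=(E_j^tE_j)^{1/2}$. Therefore $\langle E_i,E_j\rangle=\operatorname{tr}(|E_i||E_j|)\ge0$. □

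Applying the lemma to $B_C$ and using (3.3), we obtain

$$B_C=\sum_jE_j,\qquad E_j\text{ stable},\qquad C\bullet\Delta(E_j)<0\ \text{ for every }j. \tag{3.5}$$

**Lemma 3.11** *Let $E\ne0$ be stable and let $\varepsilon>0$. Put $r=\operatorname{rank}\bar X$ and $w=\operatorname{rank}\bar W$. There are $\tau_0>0$ and a neighborhood of $(\bar W,\bar X)$ with the following property. Let $(W,X)$ lie in this neighborhood, with $X\in F(W)$ feasible. In each case below there is a bfs $Y$ such that $(X,Y)$ and $(Y,X)$ are links and*

$$\|Y-X-\tau\Delta(E)\|\le\varepsilon\tau.$$

1. *If $r=w$, any $\tau\in(0,\tau_0]$ may be prescribed, and $Y$ has rank $r$.*
2. *If $r\ne w$ and $e^t\Delta(E)e>0$, any $\tau\in(0,\tau_0]$ may be prescribed. Here $Y$ has rank $w$, and $R(Y)\to W$ as $\tau\to0$.*
3. *If $r\ne w$, $e^t\Delta(E)e<0$ and $R(X)=W$, then $Y$ has rank $r$ for a suitable positive $\tau=O(\lambda)$, where $\lambda$ is the least eigenvalue of $X$ on $W$.*

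**Proof** We may assume $\varepsilon<\|\Delta(E)\|$. For $B$ in a small ball about $E$ and $D\in S(W)$, put

$$Y=(I+\tau B)(X+\tau D)(I+\tau B)^t.$$

After division by $\tau$, the equation $AY=b$ reads

$$A\big(BX+XB^t+\tau BXB^t+(I+\tau B)D(I+\tau B)^t\big)=0.$$

For $(W,X,\tau)$ near $(\bar W,\bar X,0)$, its component in $A(S(\bar W))$ is an invertible linear system for $D$. This determines $D$ smoothly in $(W,X,\tau,B)$. For a suitable choice of $Q$, the orthogonal component takes the form

$$QB=\varphi(W,X,\tau,B), \tag{3.6}$$

where $\varphi$ is continuous and tends to zero, uniformly in $B$, as $(W,X,\tau)\to(\bar W,\bar X,0)$.

Choose first the ball, and then $\tau_0$ and the neighborhood, small enough. Then $(Y-X)/\tau$ is within $\varepsilon$ of $\Delta(E)$, and $\|\varphi\|$ is below the threshold $\eta$ of Definition 3.9.

In cases 1 and 2, stability solves (3.6) for the prescribed $\tau$. The matrix $X+\tau D$ is positive definite on $W$. In case 1 this follows by continuity. In case 2 only one eigenvalue of $X+sD$ on $W$ is small, and its derivative for $s\in[0,\tau]$ is close to $e^t\Delta(E)e>0$.

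In case 3, the least eigenvalue of $X+\tau D(W,X,\tau,B)$ on $W$ is simple and equals $\lambda>0$ at $\tau=0$. Its derivative in $\tau$ is negative and bounded away from zero. After shrinking the neighborhood, it has a unique zero $\tau(B)=O(\lambda)$ in $(0,\tau_0)$, continuous in $B$. Substitute $\tau(B)$ into (3.6) and apply stability.

In all cases $Y$ is feasible, has the stated rank, and satisfies $R(Y)\subseteq(I+\tau B)W$. The spaces $W$ and $(I+\tau B)W$ are close to $\bar W$, so $X$ and $Y$ are basic. They are distinct by the choice of $\varepsilon$.

Finally, let $s=\operatorname{rank}B$. Then $s\le r$, $t(s)\le q+1$ and $\operatorname{rank}(X+Y)\le w+s$. A pair whose first member has rank $w$ is a link because $t(w)+t(s)\le m+1$. Otherwise the first member has rank $r=w-1_i$, where $1_i$ is a coordinate vector, and

$$t(r)+t(s+1_i)=t(w)-(r_i+1)+t(s)+(s_i+1)\le m+1.\qquad\square$$

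## 4 Algorithms

**Theorem 4.1** *Let $(A,b)$ satisfy Assumption 2.1, and let $C$ be any objective for which (P) has a finite optimal value. Let $X_0$ be a $\mathbb Q(A,b,C)$-generic bfs; this excludes only a null subset of each $\Sigma_r$.*

1. *There is a finite or infinite sequence of basic pivots from $X_0$ whose objective values decrease to the optimal value.*
2. *If the entries of $C$ are algebraically independent over $\mathbb Q(A,b)$, then (P) has a unique optimal solution, and a finite sequence of basic pivots leads from $X_0$ to it.*

From now on $\mathbb F=\mathbb Q(A,b,C)$, and we may assume $C\neq0$. Let $\mathcal R$ be the set of $\mathbb F$-generic bfs's obtainable from $X_0$ by finitely many basic pivots, including $X_0$ itself. Lemmas 3.1 and 3.5 give the following.

**(L)** *If $X\in\mathcal R$ and $(X,Y)$ is an improving ample link, then $Y$ is a limit of points of $\mathcal R$ with the same rank as $Y$.*

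Call a regular objective $G$ *reached* if $X(G)$ is a limit of points of $\mathcal R$ with the same rank as $X(G)$. A regular limit of reached objectives is reached.

### 4.1 Following a parametric objective

**Lemma 4.2** *If $G$ is reached and $G+\theta C$ is regular for $0\le\theta\le\theta_1$, then $G+\theta_1C$ is reached.*

**Proof** Fix a regular $\bar G$ and $\varepsilon>0$. We claim that there are a neighborhood $\mathcal U$ of $\bar G$ and $\tau_0>0$ as follows. Whenever $G'\in\mathcal U$, $X(G')\in\mathcal R$ and $0<\tau\le\tau_0$, some regular $G''$ satisfies

$$X(G'')\in\mathcal R,\qquad\|G''-G'-\tau C\|\le\varepsilon\tau. \tag{4.1}$$

Take the decomposition (3.5) at $\bar G$. Starting from $X(G')$, apply case 1 of Lemma 3.11 to each $E_j$ in turn with step $\tau$, and apply (L) after each step. The links are improving by (3.5), and ample by Lemma 3.5.

By Lemma 3.8, the final point $X'\in\mathcal R$ satisfies

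$$\|X'-X(G'+\tau C)\|\le\varepsilon'\tau,$$

where $\varepsilon'$ can be made arbitrarily small by shrinking $\mathcal U$ and $\tau_0$. Since $X(\cdot)$ is a submersion, $X'=X(G'')$ for some $G''$ within a constant multiple of $\varepsilon'\tau$ of $G'+\tau C$. This proves the claim.

Now take a compact neighborhood of the segment that consists of regular objectives. For fixed $\varepsilon$, a finite cover gives one $\tau_0$ valid throughout it. Since $X(\cdot)$ is open, there is a $G'$ within $\varepsilon$ of $G$ with $X(G')\in\mathcal R$.

Apply (4.1) $p$ times with $\tau=\theta_1/p\le\tau_0$. The accumulated error never exceeds $\varepsilon(1+\theta_1)$, so for small $\varepsilon$ we remain in the neighborhood. Let $\varepsilon\to0$. □

**Lemma 4.3** *Let $\bar G\in\mathcal H$ satisfy $\delta(\bar G/\mathbb F_0)=N-1$. Suppose that near $\bar G$ the set $\mathcal H$ is a $C^1$ hypersurface transversal to $C$. If $\bar G-\theta C$ is reached for all small $\theta>0$, then so is $\bar G+\theta C$.*

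**Proof** A small cylinder $\{H+\theta C\}$, with $H$ in a disc of $\mathcal H$ about $\bar G$, is divided by $\mathcal H$ into two connected sets of regular objectives. Call them $\mathcal N_-$ and $\mathcal N_+$, according to the sign of $\theta$. The rank of $X(G)$ is constant on each.

It suffices to find $G_i\in\mathcal N_+$ with $G_i\to\bar G$ and $X(G_i)\in\mathcal R$. For small $\theta>0$, Lemma 4.2 then shows that $G_i+\theta C$ is reached, and we pass to the limit. Put $\bar W=W(\bar G)$ and $w=\operatorname{rank}\bar W$. We consider the two cases of Lemma 3.7.

*Case (i).* Let $\bar X$ be the optimum and $r$ its rank. Then $(\bar W,\bar X)$ is a frame. Let $\lambda(G)$ be the least eigenvalue of $\hat X(G)$ on $\hat W(G)$. This function is smooth, and its derivative at $\bar G$ in direction $H$ is $e^t\Delta(B_H)e$.

The derivative is not identically zero. Indeed, by (2.1) some $U$ tangent to $M_r$ at $\bar X$ satisfies $A(U+ee^t)=0$. Then $U+ee^t\in\Delta(T)$ and $e^t(U+ee^t)e=1$.

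The hypersurface $\lambda=0$ lies in $\mathcal H$, so the two coincide near $\bar G$. By transversality,

$$\kappa:=e^t\Delta(B_C)e\neq0.$$

On the side $\lambda>0$ the optimum has rank $w$. By (R), applied to $\bar X$, it has rank $r$ on the other side. Choose a term $E$ of (3.5) for which $e^t\Delta(E)e$ has the sign of $\kappa$.

Suppose first that $\kappa<0$, so the rank on $\mathcal N_-$ is $w$. By hypothesis there are $X\in\mathcal R$ with $(R(X),X)$ arbitrarily close to $(\bar W,\bar X)$. Case 3 of Lemma 3.11 gives improving links from them to points of $\Sigma_r$ tending to $\bar X$. These links are ample, since $d_w>d_r$. By (L), $\bar X$ is a limit of points of $\mathcal R\cap\Sigma_r$. Now (R) supplies the $G_i$, which lie in $\mathcal N_+$ because their optima have rank $r$.

Suppose next that $\kappa>0$. Then $\bar X$ is a limit of points of $\mathcal R\cap\Sigma_r$. We must raise the rank, and ampleness needs an argument. Let $\mathcal W$ be an arbitrarily small open $\mathbb Q$-semialgebraic neighborhood of $(\bar W,\bar X)$, and define

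$$\begin{aligned}
\mathcal V&=\{Y\in\Sigma_w:(R(Y),Y)\in\mathcal W\},\\
\mathcal U&=\{X\in\Sigma_r:(W,X)\in\mathcal W\text{ for some }W\supseteq R(X)\},\\
\mathcal U'&=\{X\in\Sigma_r:(X,Y)\text{ is an improving ample link for some }Y\in\mathcal V\}.
\end{aligned}$$

The set $\mathcal U$ is a neighborhood of $\bar X$ in $\Sigma_r$. We claim that $\mathcal U\subseteq\operatorname{cl}\mathcal U'$.

Given $X\in\mathcal U$ and a corresponding $W$, case 2 of Lemma 3.11 gives $Y\in\mathcal V$ with $(R(Y),Y)$ arbitrarily close to $(W,X)$. Perturb $Y$ in $\Sigma_w$ to make it $\mathbb F$-generic. Case 3, applied to $Y$ and $-E$, gives $X'\in\Sigma_r$ with $C\bullet X'>C\bullet Y$. The link $(X',Y)$ is improving, and it is ample by Lemma 3.5. As $Y\to X$, the least positive eigenvalue of $Y$ tends to zero, so $X'\to X$. This proves the claim.

The $\mathbb F$-semialgebraic set $\mathcal U\setminus\mathcal U'$ thus has empty interior in $\Sigma_r$, and contains no $\mathbb F$-generic point. Hence $\mathcal R$ meets $\mathcal U'$, and by (L) it meets $\mathcal V$. Shrinking $\mathcal W$ and using (R) gives the $G_i$. They lie in $\mathcal N_+$ because their optima have rank $w$.

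*Case (ii).* Let $\bar X_1,\bar X_2$ be the ends of the optimal segment. The optimal value $v(G)$ satisfies $v(G)\le G\bullet\bar X_i$, with equality at $\bar G$. Its restriction to $\mathcal H$ is differentiable at the generic point $\bar G$. So $\bar X_1-\bar X_2$ is normal to $\mathcal H$ there. By transversality we may label the ends so that $C\bullet\bar X_1>C\bullet\bar X_2$.

For regular $G$ near $\bar G$ we have $\operatorname{rank}X(G)\le w$ and $t(X(G))\le m<t(w)$. Hence $X(G)$ is close to one of the ends and has the rank of that end. After shrinking the cylinder, connectedness shows that one end serves for all of $\mathcal N_-$. This end is $\bar X_1$, since comparing the objectives $\bar G$ and $\bar G-\theta C$ gives

$$C\bullet X(\bar G-\theta C)\ge C\bullet\bar X_1.$$

Take $X\in\mathcal R$ near $\bar X_1$ and of the same rank, and take $W\supset R(X)$ near $\bar W$. The set $\{U\in S(W):AU=b\}$ is a line close to the line through $\bar X_1$ and $\bar X_2$. Its feasible part is a face of the feasible set. It is a segment from $X$ to a point $Y$ near $\bar X_2$, because positive definiteness and the presence of a negative eigenvalue both persist under perturbation.

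The point $Y$ is basic and singular on $W$, so it has the rank of $\bar X_2$. Since $R(X+Y)=W$ and $t(X)+1\le m+1$, the pair $(X,Y)$ is an improving link.

Let $\gamma$ be the dimension of the manifold of subspaces of rank $w$. For either end, the matrices of its rank in $F(W)$ form a manifold of dimension $t(w)-1=m$. So $\dim\mathcal O=\gamma+2m$, while $d_r\le\gamma+m$ for the rank $r$ of either end. The link is therefore ample.

Letting $X\to\bar X_1$, (L) and (R) give the $G_i$. They lie in $\mathcal N_+$ because their optima tend to $\bar X_2$. □

### 4.2 Convergence and finite termination

**Proof of Theorem 4.1, part 1** By Lemma 3.7, $X_0=X(C_0)$ for some $C_0$ with $\delta(C_0/\mathbb F)=N$. This objective is reached. Strict feasibility and finiteness of the optimal value give $C\in K+R(A^t)$. Hence

$$C_\theta=C_0+\theta C\in\Omega\qquad(\theta\ge0).$$

Let $\pi$ be the orthogonal projection onto $C^\perp$. The point $\pi(C_\theta)=\pi(C_0)$ is generic in $C^\perp$ over $\mathbb F$. In particular $\delta(C_\theta/\mathbb F_0)\ge N-1$ for every $\theta$.

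By Lemma 3.7, $\dim\mathcal H\le N-1$. The points where $\mathcal H$ is not locally a $C^1$ hypersurface form an $\mathbb F_0$-semialgebraic set of dimension at most $N-2$, and the ray avoids them. On the rest of $\mathcal H$, the value $\pi(C_0)$ is regular for $\pi$, by Sard's theorem. So the ray meets $\mathcal H$ transversally. The intersection is discrete and semialgebraic, hence finite.

Lemmas 4.2 and 4.3 now show that $C_\theta$ is reached for all large $\theta$. For any feasible $X$, optimality for $C_\theta$ and for $C_0$ gives

$$C\bullet X(C_\theta)\le C\bullet X+\theta^{-1}\,C_0\bullet(X-X_0).$$

Thus $\mathcal R$ contains points of value arbitrarily close to the optimum. Each of them is again an $\mathbb F$-generic bfs, so the argument can be restarted there. Concatenating finite sequences, each of which at least halves the gap, proves part 1. □

**Proof of Theorem 4.1, part 2** We construct the last pivots backwards from the optimum.

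The boundary of $\Omega$ has dimension less than $N$, so $C\in\Omega$. By Lemma 3.7, $C$ is regular and $X^*=X(C)$ is $\mathbb F_0$-generic. Let $r$ be its rank, and use the frame $(R(X^*),X^*)$ with $\bar G=C$.

For large $\theta$, the points $X(C_\theta)=X(C+C_0/\theta)$ lie in $\Sigma_r$ and tend to $X^*$. If $\Sigma_r$ has dimension zero, it follows that $X^*\in\mathcal R$. So assume $\dim T>0$.

Let $\mathcal T$ be the set of bfs's in $\Sigma_r$ from which at most $N$ basic pivots lead to $X^*$. It is $\mathbb F$-semialgebraic. By the *tangent cone* of a set we mean all limits $(X_i-X^*)/\tau_i$, with $X_i$ in the set and $\tau_i\downarrow0$. We claim that the tangent cone of $\mathcal T$ is all of $\Delta(T)$.

Write a given nonzero $B\in T$ as $E_1+\dots+E_p$ by Lemma 3.10, and put $B_j=E_1+\dots+E_j$. The numbers $\langle B_j,B_j\rangle$ increase strictly with $j$.

Starting at $Y_0=X^*$, apply case 1 of Lemma 3.11 to $E_1,\dots,E_p$ in turn. After each step, perturb the new point by Lemma 3.5 over $\mathbb F_0$. We obtain $\mathbb F_0$-generic bfs's $Y_j\in\Sigma_r$ such that each pair $(Y_j,Y_{j-1})$ satisfies (3.1). Along a suitable sequence $\varepsilon,\tau\to0$,

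$$Y_j=X^*+\tau\Delta(B_j)+o(\tau).$$

Partition matrices according to $R(X^*)\oplus N(X^*)$. Any $Y\in M_r$ near $X^*$ satisfies $Y_{22}=Y_{21}Y_{11}^{-1}Y_{12}$. Consequently

$$C\bullet(Y_j-X^*)=Z(C)\bullet Y_j=\tau^2\langle B_j,B_j\rangle+o(\tau^2).$$

So eventually the values decrease strictly along $Y_p,Y_{p-1},\dots,Y_0$. By Lemma 3.1 these steps are basic pivots. Hence $Y_p\in\mathcal T$, which proves the claim.

Let $\partial\mathcal T$ be the boundary of $\mathcal T$ in $\Sigma_r$. Its dimension is less than $\dim T$, and the same holds for its tangent cone. Indeed, that cone is the slice $\tau=0$ of $\operatorname{cl}V\setminus V$, where

$$V=\{(\tau,(X-X^*)/\tau):\tau>0,\ X\in\partial\mathcal T\}$$

has dimension at most $\dim T$.

By Lemma 3.8, the curve $s\mapsto X(C+sC_0)$ has tangent $u=\Delta(B_{C_0})$ at $s=0$. The map $H\mapsto\Delta(B_H)$ is linear, onto $\Delta(T)$, and $\mathbb F$-semialgebraic. So $u$ is generic in $\Delta(T)$ over $\mathbb F$. In particular $u$ is nonzero and lies outside the tangent cone of $\partial\mathcal T$.

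Use projection onto $\Delta(T)$ as a chart of $\Sigma_r$ at $X^*$. In this chart, a sufficiently thin and short open cone about $u$ misses $\partial\mathcal T$. The cone is connected and, by the claim, meets $\mathcal T$. It therefore lies in $\mathcal T$.

For large $\theta$ this open set contains $X(C_\theta)$. Since $C_\theta$ is reached, it also contains a point of $\mathcal R$. Finitely many basic pivots lead from $X_0$ to that point, and at most $N$ more lead to $X^*$. □

## 5 Conclusion

For generic data and a generic basic starting point, the extreme rays in Pataki's method can be chosen so that every iterate is basic, every step improves the objective, and the optimum is reached after finitely many steps. For an arbitrary objective with a finite optimal value, the same pivots give convergence in value.

Two issues remain open.

- **Genericity.** Theorem 4.1 does not cover a null set of starting points. Nor does it cover structured constraints, such as those of the max-cut relaxation, unless they are perturbed. In these cases we have only the one-step result of Theorem 3.2.
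- **Efficiency.** We prove that suitable pivots exist, but give no bound on their number and no efficient rule for selecting them. Termination is meant over the real numbers; the optimal solution is in general algebraic of high degree over the data [9].
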